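\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\dist}{dist}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ball}{\mathbf{B}}
\newcommand{\Sphere}{\mathbf{S}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{example}{Example}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]

\title{Strongly Convergent Fixed Point Quasiconvex Subgradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

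\begin{document}
\begin{abstract}
Quasiconvex minimization over the fixed point set of a nonexpansive mapping covers fractional programs whose constraints admit no cheap projection.
The convergence theorem of Hishinuma and Iiduka for this problem assumes a H\"older condition and bounded iterates, and it yields one subsequence that converges weakly to a solution.
It covers the whole sequence only when the dimension is finite and the solution is unique.
We give a subgradient method that needs none of these four hypotheses.
Its whole sequence converges in norm to the solution nearest the starting point, provided that the step-sizes decrease fast enough.
The single rule $v_k=2^{-k}$ suffices for a class that contains all semialgebraic problems, and we prove that no deterministic method converges in norm on all problems at once.
With arbitrary vanishing step-sizes, every weak cluster point is still a solution.
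For the original method, we remove the H\"older condition and replace finite dimension by bounded regularity.
A counterexample shows that this method can fail to converge weakly in general.
\end{abstract}
\maketitle

\section{Introduction}
This paper is concerned with minimizing a continuous quasiconvex functional over a closed convex subset of a real Hilbert space.
Such a functional has convex slices, but it may be flat far from its minimizers.
It may also lose quasiconvexity when a convex term is added, so the usual way of enforcing strong convergence, adding a regularizer, is not directly available.

Fractional programming supplies the standard examples, such as the ratio of profit to cost in the Cobb-Douglas production efficiency problem \cite[Section~4]{hi}.
Ratios are often constant along segments, so uniqueness of the solution is a real restriction in this setting.

Subgradient methods for quasiconvex problems move along unit normals to the slices.
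They were analyzed by Kiwiel \cite{kiwiel} and Konnov \cite{konnov}, and rates appear in \cite{hly}.
Their constrained versions project onto the feasible set at every step.
Hishinuma and Iiduka \cite{hi} replaced this projection by a firmly nonexpansive mapping $T$ whose fixed points form the constraint set.
With $D$ a simple set and $g_k$ a unit subgradient at $x_k$, their method is
\begin{align}\label{eq:hi}
x_1\in D,\qquad x_{k+1}:=P_D\bigl(\alpha_kx_k+(1-\alpha_k)T(x_k-v_kg_k)\bigr).
\end{align}
Their main theorem \cite[Theorem~3.2]{hi} assumes a H\"older condition at the solutions, boundedness of $\{x_k\}$, $0<\liminf\alpha_k\le\limsup\alpha_k<1$, $v_k\to0$, and $\sum v_k=\infty$.
It states that some subsequence converges weakly to a solution, and that the whole sequence converges if the space is Euclidean and the solution is unique.
The obstacle to a stronger conclusion is that the iterates are infeasible.
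Their values may lie below the optimal value, and then a subgradient step can lead away from every solution.

Later work has similar restrictions.
For convex-concave fractional programs over fixed point sets in $\real^N$, Prangprakhon and Nimana \cite{pn} obtain a convergent subsequence from bounded iterates, and full convergence when the numerator is strongly convex.
More is known for convex objectives.
Ogura and Yamada \cite{oy} treat nonunique solutions in finite dimension with a bounded fixed point set.
Bello Cruz and Iusem \cite{bi} obtain strong convergence when the constraint set is handled by projections.
Bo\c{t}, Chenchene, and Hulett \cite{bch} prove weak convergence over the solution set of a monotone inclusion under a summability condition of Attouch-Czarnecki type; see also \cite{bcch}.
We know of no strong convergence theorem for general quasiconvex objectives over fixed point sets.

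We make three contributions.
The first is a method whose whole sequence converges in norm, with no H\"older condition, boundedness, finite dimension, or uniqueness (Theorem~\ref{thm:main}).
The step-sizes must eventually lie below a positive threshold sequence determined by the problem.
The rule $v_k=2^{-k}$ meets this requirement for all semialgebraic problems, for the Cobb-Douglas problem, under H\"older error bounds, and under the summability condition just mentioned.
For all vanishing step-sizes, every weak cluster point is a solution.
The main idea is a finite sweep that approximately minimizes the regularized objective globally, although that objective need not be quasiconvex.

The second contribution concerns the unchanged iteration~\eqref{eq:hi}.
Theorem~\ref{thm:hi} contains \cite[Theorem~3.2]{hi}, has weaker hypotheses, and has stronger conclusions.

The third contribution is to show that the remaining restrictions cannot simply be dropped.
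Iteration~\eqref{eq:hi} can fail to converge weakly to a unique solution, even when $f$ and $T$ are linear.
Moreover, no deterministic method converges in norm on all problems with a unique solution.

The new method is built from known devices.
Switching between feasibility steps and objective steps is due to Polyak \cite{polyak}.
Projecting the starting point onto two half-spaces is due to Haugazeau \cite{haugazeau,bc}.
The optional acceleration uses Halpern's iteration \cite{halpern} as analyzed in \cite{diakonikolas,lieder}.
Letting the errors vanish faster than the regularization parameter is Tikhonov's principle.

Section~\ref{sec:pre} fixes the setting.
Section~\ref{sec:method} presents the method and the convergence theorems.
Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:conclusion} summarizes the results.
The remaining proofs and a rate estimate are in the Appendices.

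\section{Mathematical Preliminaries}\label{sec:pre}
We study the following problem.
\begin{problem}\label{prob:main}
Let $H\ne\{0\}$ be a real Hilbert space, let $f:H\to\real$ be continuous and quasiconvex, and let $X,D\subset H$ be closed and convex.
The task is to
\begin{align*}
\text{minimize }f(x)\text{ subject to }x\in F:=X\cap D.
\end{align*}
\end{problem}
Write $f_\star$ for the optimal value and $X^\star$ for the solution set, which is closed and convex.
The closed unit ball and the unit sphere are $\Ball$ and $\Sphere$.
The metric projection onto $C$ is $P_C$, and $\lev_{<\lambda}f:=\{x:f(x)<\lambda\}$.
The following assumption, which is the basic one of \cite{hi}, is in force throughout.
\begin{assum}\label{assum:basic}
\begin{enumerate}[({A}1)]
\item $X=\Fix(T)$ for a firmly nonexpansive mapping $T:H\to H$.
\item $X^\star\ne\emptyset$.
\end{enumerate}
\end{assum}
Put $A:=\Id-T$.
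Firm nonexpansivity is equivalent to
\begin{align}\label{eq:coco}
\norm{Ax-Ay}^2\le\ip{Ax-Ay,x-y}\quad(x,y\in H).
\end{align}
Hence $A$ is nonexpansive, and so is $\Id-\gamma A$ for $\gamma\in[0,2]$.
We measure infeasibility by
\begin{align*}
\rho(x):=\norm{Ax}+\dist(x,D).
\end{align*}

\begin{dfn}
A sequence $\{w_k\}$ is \emph{minimizing} if $\rho(w_k)\to0$ and $\limsup f(w_k)\le f_\star$.
Problem~\ref{prob:main} is \emph{confined} if every minimizing sequence is bounded.
\end{dfn}

\begin{prop}\label{prop:confined}
Problem~\ref{prob:main} is confined if $D$ is bounded, or if $f$ is coercive, or if $\dim H<\infty$ and $X^\star$ is bounded.
\end{prop}
The proof is in \ref{app:confined}.
The next proposition is standard.

\begin{prop}\label{prop:weak}
If $w_k\rightharpoonup w$ and $\rho(w_k)\to0$, then $w\in F$ and $f_\star\le f(w)\le\liminf f(w_k)$.
Consequently, all weak cluster points of a minimizing sequence lie in $X^\star$, and $f(w_k)\to f_\star$ along every bounded minimizing sequence.
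\end{prop}
\begin{proof}
By \eqref{eq:coco}, $\norm{Aw_k-Aw}^2\le\ip{Aw_k-Aw,w_k-w}\to0$, so $Aw=0$.
The functionals $f$ and $\dist(\cdot,D)$ have closed convex sublevel sets and are therefore weakly lower semicontinuous.
This proves the first assertion.
The others follow by passing to weakly convergent subsequences.
\end{proof}

As in \cite{hi,kiwiel,konnov}, a \emph{subgradient} of $f$ at $x$ is an element of
\begin{align*}
\partial^\star f(x):=\{g\in H:\ip{g,y-x}\le0\text{ for all }y\in\lev_{<f(x)}f\}.
\end{align*}
This cone contains a unit vector, because the slice is open and convex and does not contain $x$.
We use subgradients only through the following observation, which also underlies \cite{kiwiel,konnov}.

\begin{prop}\label{prop:ball}
Let $g\in\partial^\star f(x)\cap\Sphere$, $u\in H$, and $r>0$.
If $\ip{g,x-u}<r$, then $f(x)\le f(u+rg)$.
\end{prop}
\begin{proof}
We have $\ip{g,u+rg-x}>0$, so $u+rg\notin\lev_{<f(x)}f$.
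\end{proof}

\section{Anchored Quasiconvex Subgradient Method over a Fixed Point Set}\label{sec:method}
Fix a starting point $x_0\in H$ and set
\begin{align*}
x^\dagger:=P_{X^\star}(x_0),\qquad R_\star:=\norm{x^\dagger-x_0},\qquad
\omega(r):=\sup_{y\in x^\dagger+r\Ball}f(y)-f_\star .
\end{align*}
By continuity, $\omega(r)\to0$ as $r\downarrow0$.
For $m\in\nat$, define $U_m(x):=y^m$ by the Halpern recursion
\begin{align}\label{eq:halpern}
y^0:=x,\qquad y^j:=\frac{1}{j+1}x+\frac{j}{j+1}\bigl(2T(y^{j-1})-y^{j-1}\bigr).
\end{align}
This costs $m$ evaluations of $T$, and $U_1=T$.
The choice $m=1$ is enough for convergence, and larger values improve the feasibility rate.
Our method is Algorithm~\ref{alg:main}.

\begin{algorithm}[htbp]
\caption{Anchored fixed point quasiconvex subgradient method}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0\in H$; $\{v_k\},\{R_k\}\subset(0,\infty)$; $\{\eta_k\}\subset[0,\infty)$; $\{m_k\}\subset\nat$.
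\Ensure $\{z_k\}\subset H$.
\For{$k=1,2,\ldots$}
\State $w:=x_0$, $Y_k:=\emptyset$.
\Loop
\State $y:=U_{m_k}(w)$.
\If{$\norm{w-y}>2v_k$}
\State $d:=(w-y)/\norm{w-y}$.\label{st:T}
\ElsIf{$\dist(w,D)>v_k$}
\State $d:=(w-P_D(w))/\dist(w,D)$.\label{st:D}
\Else
\State Add $y$ to $Y_k$ and take $d\in\partial^\star f(y)\cap\Sphere$.\label{st:f}
\EndIf
\State $C:=\{u\in H:\ip{w-x_0,u-w}\ge0,\ \ip{d,w-u}\ge v_k\}$.
\State If $C\cap(x_0+R_k\Ball)=\emptyset$, leave the loop. Otherwise, $w:=P_C(x_0)$.\label{st:proj}
\EndLoop
\State $z_k\in\argmin_{y\in Y_k}\bigl(f(y)+\eta_k\norm{y-x_0}\bigr)$, with $z_k:=x_0$ if $Y_k=\emptyset$.\label{st:select}
\EndFor
\end{algorithmic}
\end{algorithm}

We call one run of the inner loop a \emph{sweep}.
Step~\ref{st:proj} has a closed form because $C$ is defined by two linear inequalities \cite{bc}.
Only the best point of $Y_k$ found so far needs to be stored.
The regularizer enters in step~\ref{st:select} alone, so no subgradient of the regularized objective is needed.

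The following quantity determines how small the step-sizes have to be.
\begin{dfn}
For $t>0$, the \emph{stability radius} $s(t)$ is the supremum of all $s\in(0,1]$ such that
\begin{enumerate}[({S}1)]
\item $f(y)\le f_\star+1/t$ whenever $\norm{y-x^\dagger}\le s$;
\item $f(y)\ge f_\star-1/t$ whenever $\norm{y-x_0}\le t$ and $\rho(y)\le s$.
\end{enumerate}
The problem is \emph{polynomially stable} if there is $p>0$ such that $s(t)\ge t^{-p}$ for all large $t$.
\end{dfn}
For every problem, $s(t)>0$.
Indeed, (S1) holds for small $s$ by continuity.
If (S2) failed for every $s$, there would be a bounded sequence with $\rho(y_k)\to0$ and $f(y_k)<f_\star-1/t$, contrary to Proposition~\ref{prop:weak}.
Note also that (S1) and (S2) hold for every $s\in(0,s(t))$.

Here are three classes of polynomially stable problems.
They are verified in \ref{app:examples}.
\begin{example}\label{ex:tame}
Let $H=\real^N$, and let $f$, $T$, and $D$ be semialgebraic or, more generally, definable in the real field expanded by all real power functions.
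This includes the Cobb-Douglas objective with a polyhedral $D$ and a piecewise affine $T$, as in \cite[Section~4]{hi}.
\end{example}

\begin{example}\label{ex:holder}
Let $H$ be arbitrary, and suppose that there are $c,q,\gamma>0$ such that
\begin{align*}
|f(y)-f(y')|&\le c(1+\norm{y})^q\norm{y-y'}^\gamma&&\text{if }\norm{y-y'}\le1,\\
\dist(y,F)&\le c(1+\norm{y})^q\rho(y)^\gamma&&\text{if }\rho(y)\le1.
\end{align*}
\end{example}

\begin{example}\label{ex:ac}
Let $f$ be convex and $D=H$.
By the optimality condition, there is a normal vector $\nu$ to $F$ at $x^\dagger$ such that $-\nu$ is a Fenchel subgradient of $f$ at $x^\dagger$.
Put $\varphi(\epsilon):=\sup_{y\in H}\ip{\epsilon\nu-Ay,y-x^\dagger}$.
Suppose that $\sum_k\varphi(\epsilon_k)<\infty$, where $\epsilon_k=a(k+b)^{-\delta}$ with $a>0$, $b\ge0$, and $\delta\in(0,1)$.
\end{example}
The last hypothesis is the summability condition of \cite[Section~1.3]{bcch} for the operator $A$, imposed at one solution only.

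The analysis rests on two lemmas, both proved in \ref{app:lemmas}.
The first is a form of the known Halpern estimate \cite{diakonikolas,lieder}.
\begin{lem}\label{lem:halpern}
Let $y=U_m(x)$.
Then $\norm{Ay}\le\norm{x-y}/m$, and $\norm{y-u}\le\norm{x-u}$ for all $u\in\Fix(T)$.
\end{lem}

The second says that one sweep nearly matches every feasible point within its radius, both in value and in distance from $x_0$.
\begin{lem}\label{lem:sweep}
A sweep with parameters $v$, $m$, $R$ ends after at most $R^2/v^2+1$ passes, and its list $Y$ has the following properties.
\begin{enumerate}[\rm(i)]
\item Each $y\in Y$ satisfies $\norm{Ay}\le2v/m$, $\dist(y,D)\le3v$, and $\norm{y-x_0}\le R+2v$.
\item For each $u\in F$ with $\norm{u-x_0}\le R$, there is $y\in Y$ such that
\begin{align*}
f(y)\le\sup_{u+3v\Ball}f\quad\text{and}\quad\norm{y-x_0}\le\norm{u-x_0}+2v.
\end{align*}
\end{enumerate}
\end{lem}

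\subsection{Constant step-size rule}
With constant parameters, one sweep is enough.
The result \cite[Theorem~3.1]{hi} bounds two limits inferior, which may be approached along different subsequences.
The following bounds hold at one point, found in finitely many steps.
\begin{thm}\label{thm:constant}
Let $z$ be the output of one outer iteration of Algorithm~\ref{alg:main} with parameters $v$, $m$, $\eta$, and $R\ge R_\star$.
Then $\norm{z-T(z)}\le2v/m$, $\dist(z,D)\le3v$, $\norm{z-x_0}\le R+2v$, and
\begin{align}\label{eq:key}
f(z)+\eta\norm{z-x_0}\le f_\star+\omega(3v)+\eta(R_\star+2v).
\end{align}
\end{thm}
\begin{proof}
Lemma~\ref{lem:sweep}(ii) with $u=x^\dagger$ gives a point of $Y$ that satisfies \eqref{eq:key} in place of $z$.
By step~\ref{st:select}, $z$ belongs to $Y$ and satisfies \eqref{eq:key} too.
The other bounds are Lemma~\ref{lem:sweep}(i).
\end{proof}

\subsection{Diminishing step-size rule}
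We now state the main theorem.
\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{assum:basic} holds.
Let $\{z_k\}$ be generated by Algorithm~\ref{alg:main} with $R_k=k$, $\eta_k=1/k$, any $\{m_k\}$, and $v_k\to0$.
\begin{enumerate}[\rm(i)]
\item The whole sequence $\{z_k\}$ is minimizing, and all its weak cluster points lie in $X^\star$.
If it is bounded, as it is for every confined problem, then $f(z_k)\to f_\star$.
If in addition the solution is unique, then $\{z_k\}$ converges weakly to it.
\item If $5v_k<s(k^2)$ for all large $k$, then $\{z_k\}$ converges in norm to $P_{X^\star}(x_0)$.
\item If $v_k=2^{-k}$, then $\{z_k\}$ converges in norm to $P_{X^\star}(x_0)$ on every polynomially stable problem.
\end{enumerate}
\end{thm}
Since $s$ is always positive, part~(ii) restricts the step-sizes and not the problem.
In part~(iii), the algorithm uses no constant or exponent of the problem.

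\begin{proof}
(i) For $k\ge R_\star$, Theorem~\ref{thm:constant} gives
\begin{align*}
\rho(z_k)\le5v_k,\qquad f(z_k)\le f_\star+\omega(3v_k)+\frac{R_\star+2v_k}{k}.
\end{align*}
Thus $\{z_k\}$ is minimizing, and Proposition~\ref{prop:weak} applies.
A bounded sequence with only one weak cluster point converges weakly.

(ii) For large $k$, we have $\norm{z_k-x_0}\le k+2v_k\le k^2$ and $\rho(z_k)\le5v_k<s(k^2)$.
Conditions (S1) and (S2) with $t=k^2$ yield
\begin{align*}
\omega(3v_k)\le k^{-2},\qquad f(z_k)\ge f_\star-k^{-2}.
\end{align*}
Substituting these into \eqref{eq:key} and multiplying by $k$, we obtain
\begin{align}\label{eq:radius}
\norm{z_k-x_0}\le R_\star+2v_k+\frac2k.
\end{align}
In particular, $\{z_k\}$ is bounded.
By (i) and \eqref{eq:radius}, each weak cluster point is a solution within distance $R_\star$ of $x_0$.
The only such solution is $x^\dagger$, so $z_k\rightharpoonup x^\dagger$.
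Finally,
\begin{align*}
\norm{z_k-x^\dagger}^2=\norm{z_k-x_0}^2-2\ip{z_k-x_0,x^\dagger-x_0}+R_\star^2,
\end{align*}
and the limit superior of the right-hand side is at most $R_\star^2-2R_\star^2+R_\star^2=0$.

(iii) For large $k$, we have $5\cdot2^{-k}<k^{-2p}\le s(k^2)$, so (ii) applies.
\end{proof}

\subsection{Diminishing step-size rule for the original method}
We return to iteration~\eqref{eq:hi}.
Following the usual terminology \cite{crz}, we call $(T,D)$ \emph{boundedly regular} if $\dist(w_k,F)\to0$ for every bounded sequence $\{w_k\}\subset D$ with $Aw_k\to0$.
By compactness, this always holds in finite dimension.

\begin{thm}\label{thm:hi}
Suppose that Assumption~\ref{assum:basic} holds.
Let $\{x_k\}$ be generated by \eqref{eq:hi} with $\alpha_k\in[0,1]$, $\limsup\alpha_k<1$, $0<v_k\to0$, and $\sum v_k=\infty$.
If the problem is confined, then $\{x_k\}$ is bounded.
Whenever $\{x_k\}$ is bounded, the following hold.
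\begin{enumerate}[\rm(i)]
\item $\norm{x_k-T(x_k)}\to0$, $\liminf f(x_k)=f_\star$, and a subsequence converges weakly to a solution.
\item If $(T,D)$ is boundedly regular, then $\dist(x_k,F\cap\lev_{<\lambda}f)\to0$ for every $\lambda>f_\star$.
Hence all weak cluster points are solutions, and $\{x_k\}$ converges weakly if the solution is unique.
\item If $\dim H<\infty$, then $\dist(x_k,X^\star)\to0$ and $f(x_k)\to f_\star$.
\end{enumerate}
\end{thm}
The proof is in \ref{app:hi}.
By Proposition~\ref{prop:confined}, convergence to a unique solution in $\real^N$ therefore needs neither the H\"older condition nor the boundedness assumption of \cite{hi}.

\section{Counterexamples}\label{sec:counter}
\subsection{Failure of weak convergence for the original method}
Without uniqueness, \eqref{eq:hi} can oscillate for a trivial reason.
If $f=0$, $T=\Id$, and $D=[-1,1]$, then every choice $g_k=\pm1$ is admissible.
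The next result shows that finite dimension cannot be deleted from \cite[Theorem~3.2]{hi} either.
It covers the rule $v_k=c/k$ used in the experiments there.

\begin{prop}\label{prop:fail}
Let $\alpha_k=1/2$, $\sup_kkv_k<\infty$, and $\sum v_k=\infty$.
There is an instance of Problem~\ref{prob:main} in $\ell^2$ with linear $f$, linear $T$, bounded $D$, and a unique solution, for which the sequence~\eqref{eq:hi} started at $x_1=0$ does not converge weakly.
\end{prop}
\begin{proof}
For linear $f$ and $T$, multiplying $D$ and all $v_k$ by a positive constant multiplies all iterates by it.
So we may assume that $v_k\le10^{-4}/k$.

Take an orthonormal basis $e_0,e_1,e_1',e_2,e_2',\ldots$ with coordinates $t,a_1,b_1,a_2,b_2,\ldots$.
Put $h_n:=\sum_{j\ge n}100^{-j}(e_j+e_j')$ and
\begin{align*}
f(x):=\ip{e_0-h_1,x},\quad D:=\{x:\norm{x}\le\sqrt2,\ t\ge0,\ t+a_n\ge b_n\ (n\in\nat)\}.
\end{align*}
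The only unit subgradient is the constant vector $g:=(e_0-h_1)/\norm{e_0-h_1}$.
For positive integers $K_1<K_2<\cdots$ to be chosen, let $\mu_n:=1/(100K_n)$ and define a diagonal operator by
\begin{align*}
Ae_0:=0,\qquad Ae_n:=\mu_ne_n,\qquad Ae_n':=\frac{\mu_n}{100}e_n'.
\end{align*}
Then $T:=\Id-A$ is firmly nonexpansive, $F=[0,\sqrt2]e_0$, and $X^\star=\{0\}$.

Let $A_n$ be obtained from $A$ by setting $\mu_j=0$ for $j\ge n$, and let $\{x_k^{(n)}\}_k$ be the sequence~\eqref{eq:hi} for $\Id-A_n$, started at $0$.
It depends only on $K_1,\ldots,K_{n-1}$.
The corresponding feasible set consists of the points of $D$ with $a_j=b_j=0$ for $j<n$.
Setting these finitely many coordinates to zero maps $D$ into itself, so $(\Id-A_n,D)$ is boundedly regular.
On that feasible set $f(x)=t-\ip{h_n,x}$, whose unique minimizer is $p_n:=\sqrt2h_n/\norm{h_n}$.
Theorem~\ref{thm:hi}(ii) gives $x_k^{(n)}\rightharpoonup p_n$.
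The convergence is in norm because $\norm{x_k^{(n)}}\le\norm{p_n}$.
Since
\begin{align*}
\norm{p_n-e_n-e_n'}^2=4-4\sqrt{1-10^{-4}}\le0.02^2,
\end{align*}
we can choose $K_n>K_{n-1}$ with $\norm{x^{(n)}_{K_n}-e_n-e_n'}\le0.03$.

The update $\Phi_k(x):=P_D(x-\frac12Ax-\frac12v_kTg)$ is nonexpansive.
On $D$, it differs from the update for $A_n$ by at most $\frac12\mu_n\norm{x-v_kg}\le\mu_n$.
Therefore
\begin{align}\label{eq:near}
\norm{x_{K_n}-e_n-e_n'}\le0.03+K_n\mu_n=0.04.
\end{align}

Now fix $n$ and set
\begin{align*}
c_j:=(1-\mu_n/3)^j,\qquad w_j:=\tfrac12(1-c_j)e_0+c_je_n+\tfrac12(1+c_j)e_n'.
\end{align*}
These points lie in $D$ and satisfy $t+a_n=b_n$, and $w_0=e_n+e_n'$.
The vector
\begin{align*}
w_j-\tfrac12\mu_nc_je_n-w_{j+1}=-\tfrac16\mu_nc_j(e_0+e_n-e_n')
\end{align*}
is normal to $D$ at $w_{j+1}$, so $w_{j+1}=P_D(w_j-\frac12\mu_nc_je_n)$.
For $k\ge K_n$, it follows that
\begin{align*}
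\norm{\Phi_k(w_j)-w_{j+1}}\le\frac{\mu_n}{200}+\frac{v_k}{2}\le\frac{10^{-4}}{K_n}.
\end{align*}
With $J:=300K_n=3/\mu_n$, we obtain $\norm{x_{K_n+J}-w_J}\le0.04+0.03$ and $c_J\le1/e$.
Thus $\ip{e_0,x_{301K_n}}\ge(1-1/e)/2-0.07>0.24$, whereas $\ip{e_0,x_{K_n}}\le0.04$ by \eqref{eq:near}.
This holds for every $n$, so $\{x_k\}$ has no weak limit.
\end{proof}

\subsection{Impossibility of a universal strongly convergent method}
A \emph{deterministic method} knows $f$ and $D$ and evaluates $T$ at points $q_1,q_2,\ldots$, each determined by the earlier answers.
After the $l$th answer it outputs a point $z_l$ determined by the answers so far.
Algorithm~\ref{alg:main}, with fixed parameters and selection rules, is of this kind if it repeats its latest output during a sweep.
The next result shows that weak convergence in Theorem~\ref{thm:main}(i) cannot be upgraded, and that the threshold in part~(ii) must depend on the problem.
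The proof uses a resisting oracle in the sense of Nemirovski and Yudin \cite{ny}.

\begin{prop}\label{prop:impossible}
There are a linear $f$ and a bounded $D$ in $H=\ell^2\times\ell^2$ with the following property.
For every deterministic method, there is a firmly nonexpansive $T$ such that Problem~\ref{prob:main} has a unique solution and the outputs do not converge to it in norm.
\end{prop}
\begin{proof}
Write $x=(\xi,t)$, let $\{e_i\}$ be the standard basis of $\ell^2$, and put
\begin{align*}
f(x):=\sum_i2^{-i}(\xi_i-t_i),\qquad D:=\Bigl\{x:\xi\ge0,\ \norm{\xi}\le1,\ t\ge0,\ \sum_it_i\le1\Bigr\}.
\end{align*}
For indices $i_1<i_2<\cdots$, define the half-spaces
\begin{align*}
E_0:=\{\xi_{i_1}\ge1/2\},\qquad E_j:=\{\xi_{i_{j+1}}\ge\xi_{i_j}-2^{-j-1}\}\quad(j\ge1).
\end{align*}
On their intersection, $\xi_{i_j}\ge2^{-j}$ for all $j$.
For $n\in\nat$, let $G_n$ be either $H$ or a half-space
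\begin{align}\label{eq:G}
\{t_n+M_n(\xi_{i_{K_n}}-2^{-K_n})\le0\},\qquad M_n>0,\ K_n\in\nat.
\end{align}
Set $\bar\xi:=\sum_j2^{-j}e_{i_j}$ and
\begin{align*}
T:=\sum_{j\ge0}2^{-j-2}P_{E_j}+\sum_{n\ge1}2^{-n-1}P_{G_n}.
\end{align*}
All these sets contain $(\bar\xi,0)$.
Hence this convex combination of projections is firmly nonexpansive, and its fixed point set is their intersection.
On the feasible set, \eqref{eq:G} forces $t_n=0$.
So if exactly $G_1,\ldots,G_{n-1}$ have the form~\eqref{eq:G}, the unique solution is $(\bar\xi,e_n)$.
If all $G_n$ have that form, it is $(\bar\xi,0)$.

We choose $i_j$ after seeing $q_j$, so large that
\begin{align}\label{eq:hide}
|\xi_{i_j}(q_l)|\le2^{-j-2}\quad(l\le j).
\end{align}
This is possible because the coordinates of a vector in $\ell^2$ tend to zero.
Condition~\eqref{eq:hide} puts $q_l$ in $E_j$ for all $j\ge l$.
The terms $P_{E_j}(q_l)$ are therefore determined by $i_1,\ldots,i_l$, whatever the later indices are.

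We proceed in stages, with $K_0:=0$.
At stage $n$, the indices $i_1,\ldots,i_{K_{n-1}}$ and the half-spaces $G_1,\ldots,G_{n-1}$ are already fixed.
Set $G_l=H$ for $l\ge n$ and continue the run forever, choosing the remaining indices by \eqref{eq:hide}.
This defines an instance whose unique solution has $t_n=1$.
If the outputs do not converge to it in norm, we are done.
Otherwise, choose $K_n>K_{n-1}$ with $t_n(z_{K_n})\ge1/2$.
Keep $i_1,\ldots,i_{K_n}$ and discard the later indices.
Define $G_n$ by \eqref{eq:G}, with $M_n$ so large that $q_1,\ldots,q_{K_n}\in G_n$; this is possible by \eqref{eq:hide}.
The first $K_n$ answers are unchanged by this and all later modifications.

If the construction never stops, it defines a mapping $T$ whose first $K_n$ answers are those of stage $n$, for every $n$.
The unique solution is then $(\bar\xi,0)$, and every $z_{K_n}$ is at distance at least $1/2$ from it.
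\end{proof}

\section{Conclusion}\label{sec:conclusion}
We gave a subgradient method for quasiconvex minimization over a fixed point set that converges in norm to the nearest solution when its step-sizes decrease fast enough.
Only the existence of a solution is assumed.
The required speed depends on the problem, and Proposition~\ref{prop:impossible} shows that such a dependence is unavoidable.
One explicit rule nevertheless serves all polynomially stable problems.
We also strengthened the convergence theorem for iteration~\eqref{eq:hi} and showed where it stops being true.

Compared with \eqref{eq:hi}, the new method uses function values and an inner loop, and its outputs satisfy the constraint $x\in D$ only in the limit.
The points $P_D(z_k)$ have the same weak and strong limits as $z_k$.
We have not tested its numerical performance.

\appendix
\section{Sufficient conditions for confinement}\label{app:confined}
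Let $x^\star\in X^\star$ and $\norm{x-x^\star}\ge r>0$.
Put $e:=(x-x^\star)/\norm{x-x^\star}$ and $x':=x^\star+re$.
Then
\begin{align}\label{eq:radial}
\begin{gathered}
f(x')\le\max\{f(x),f_\star\},\qquad\dist(x',D)\le\dist(x,D),\\
\norm{Ax'}^2\le r\ip{Ax',e}\le r\ip{Ax,e}.
\end{gathered}
\end{align}
The first line holds because $x'$ lies between $x^\star$ and $x$.
The second follows from \eqref{eq:coco} for the pairs $(x',x^\star)$ and $(x,x')$.

\begin{proof}[Proof of Proposition~\ref{prop:confined}]
The first two cases are immediate from the definition.
In the third, take $r$ larger than the diameter of $X^\star$.
Suppose that a minimizing sequence is unbounded; after passing to a subsequence, $\norm{w_k-x^\star}\ge r$ for all $k$.
By \eqref{eq:radial}, $\{w_k'\}$ is a minimizing sequence on the compact sphere $x^\star+r\Sphere$.
Proposition~\ref{prop:weak} then gives a solution on that sphere, contrary to the choice of $r$.
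\end{proof}

\section{Proofs of the examples}\label{app:examples}
\begin{proof}[Proof of Example~\ref{ex:tame}]
The real field with all real power functions is polynomially bounded \cite{miller}.
That is, every definable function $h:(0,\infty)\to\real$ satisfies $|h(t)|\le t^p$ for some $p$ and all large $t$.
Conditions (S1) and (S2) are first-order formulas in the data, so $s$ is definable.
Since $s>0$, we can take $h=1/s$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:holder}]
Choose $p$ so that $\kappa:=p\gamma-q-1$ satisfies $\kappa\gamma\ge q+2$.
For large $t$, we have $c(1+\norm{y})^q\le t^{q+1}$ on the ball $x_0+t\Ball$, and this ball contains $x^\dagger$.
If $y$ is in the ball and $\rho(y)\le t^{-p}$, then $\dist(y,F)\le t^{-\kappa}\le1$, and
\begin{align*}
f(y)\ge f(P_F(y))-t^{q+1-\kappa\gamma}\ge f_\star-1/t.
\end{align*}
So (S2) holds with $s=t^{-p}$.
In the same way, (S1) holds with $s=t^{-\kappa}$.
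\end{proof}

\begin{proof}[Proof of Example~\ref{ex:ac}]
A continuous convex functional is Lipschitz near $x^\dagger$, so (S1) holds with $s=t^{-2}$ for large $t$.
The function $\varphi$ is convex and nonnegative with $\varphi(0)=0$, and hence it is nondecreasing on $[0,\infty)$.
Summability thus gives $\varphi(\epsilon_k)=\mathcal O(1/k)$.
For $\norm{y-x_0}\le t$ and $t\ge1$,
\begin{align*}
f_\star-f(y)\le\ip{\nu,y-x^\dagger}\le\frac{\varphi(\epsilon_k)+(t+R_\star)\rho(y)}{\epsilon_k}\le c\bigl(k^{\delta-1}+tk^\delta\rho(y)\bigr),
\end{align*}
where $c$ is independent of $k$, $t$, and $y$.
Take $k=\lceil t^{2/(1-\delta)}\rceil$ and $p=3+2\delta/(1-\delta)$.
If $\rho(y)\le t^{-p}$, the right-hand side is $\mathcal O(t^{-2})$.
This proves (S2) for large $t$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:halpern} and \ref{lem:sweep}}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:halpern}]
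The mapping $2T-\Id$ is nonexpansive and fixes $u$, so $\norm{y^j-u}\le\norm{x-u}$ by induction.

Put $a_j:=Ay^j$, $b_j:=x-y^j$, and $V_j:=j\norm{a_j}^2-\ip{a_j,b_j}$.
Recursion~\eqref{eq:halpern} reads $(j+1)b_j=j(b_{j-1}+2a_{j-1})$, and so
\begin{align*}
b_j-b_{j-1}=2a_{j-1}-\frac{b_j}{j}=\frac{2ja_{j-1}-b_{j-1}}{j+1}.
\end{align*}
Apply \eqref{eq:coco} to $y^j$ and $y^{j-1}$, pairing the first expression with $a_j$ and the second with $a_{j-1}$:
\begin{align*}
0\ge\norm{a_j-a_{j-1}}^2+\ip{a_j-a_{j-1},b_j-b_{j-1}}=\frac{V_j}{j}-\frac{V_{j-1}}{j+1}.
\end{align*}
Since $V_0=0$, we get $V_m\le0$.
The Cauchy-Schwarz inequality then gives $m\norm{a_m}\le\norm{b_m}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Let $w_j,y_j,d_j,C_j$ be the objects in pass $j=0,1,\ldots$, so that $w_0=x_0$.
By step~\ref{st:proj}, every $w_j$ lies in $x_0+R\Ball$.
The two inequalities defining $C_j$, applied to $w_{j+1}$, give
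\begin{align*}
\norm{w_{j+1}-x_0}^2\ge\norm{w_j-x_0}^2+\norm{w_{j+1}-w_j}^2\ge\norm{w_j-x_0}^2+v^2.
\end{align*}
Hence pass $j$ can occur only if $jv^2\le R^2$.

(i) The point $y_j$ is listed only if $\norm{w_j-y_j}\le2v$ and $\dist(w_j,D)\le v$.
The bounds follow from Lemma~\ref{lem:halpern} and the triangle inequality.

(ii) The last set $C_j$ misses $x_0+R\Ball$, so there is a first index $j$ with $u\notin C_j$.
Either $j=0$, or $u\in C_{j-1}$ and $w_j=P_{C_{j-1}}(x_0)$.
In both cases,
\begin{align*}
\ip{w_j-x_0,u-w_j}\ge0\quad\text{and}\quad\norm{w_j-x_0}\le\norm{u-x_0}.
\end{align*}
So $u$ violates the second inequality defining $C_j$:
\begin{align}\label{eq:cut}
\ip{d_j,w_j-u}<v.
\end{align}
If $d_j$ came from step~\ref{st:T}, expanding $\norm{y_j-u}^2\le\norm{w_j-u}^2$ would give $\ip{d_j,w_j-u}\ge\norm{w_j-y_j}/2>v$.
If it came from step~\ref{st:D}, then $u\in D$ would give $\ip{d_j,w_j-u}\ge\dist(w_j,D)>v$.
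Both contradict \eqref{eq:cut}, so $d_j$ came from step~\ref{st:f}.

Thus $y_j\in Y$ and $\norm{y_j-w_j}\le2v$, which yields $\norm{y_j-x_0}\le\norm{u-x_0}+2v$.
With \eqref{eq:cut}, it also yields $\ip{d_j,y_j-u}<3v$.
Proposition~\ref{prop:ball} now gives $f(y_j)\le f(u+3vd_j)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hi}}\label{app:hi}
\begin{proof}
Fix $x^\star\in X^\star$.
After discarding finitely many terms, we have $\beta_k:=1-\alpha_k\ge b$ for some $b>0$.
For $u\in F$, the nonexpansivity of $P_D$ and $T$ and the convexity of the norm and its square give
\begin{align}
\norm{x_{k+1}-u}^2&\le\norm{x_k-u}^2-\beta_kv_k\bigl(2\ip{g_k,x_k-u}-v_k\bigr),\label{eq:b1}\\
\norm{x_{k+1}-u}&\le\alpha_k\norm{x_k-u}+\beta_k(\norm{T(x_k)-u}+v_k)\le\norm{x_k-u}+v_k.\label{eq:b2}
\end{align}

\emph{Boundedness.}
Suppose that the problem is confined.
Then the set
\begin{align*}
W:=\{x\in D:\norm{Ax}\le\epsilon,\ f(x)\le f_\star+\epsilon\}
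\end{align*}
is bounded for some $\epsilon>0$, since otherwise we could select an unbounded minimizing sequence.
Choose $r>\sup_{x\in W}\norm{x-x^\star}$, and choose $r_0>0$ with $f\le f_\star+\epsilon$ on $x^\star+r_0\Ball$.
Let $k$ be so large that $v_k\le\min\{r_0,\epsilon^2/(2r)\}$, and put $\tau_k:=\norm{x_k-x^\star}$.
There are three cases.

If $\tau_k<r$, then $\tau_{k+1}\le r+r_0$ by \eqref{eq:b2}.

If $f(x_k)>f_\star+\epsilon$, then $\ip{g_k,x_k-x^\star}\ge r_0$ by Proposition~\ref{prop:ball}, and \eqref{eq:b1} gives $\tau_{k+1}\le\tau_k$.

In the remaining case, the point $x_k'$ of \eqref{eq:radial} lies in $D\setminus W$ and has value at most $f_\star+\epsilon$.
So $\norm{Ax_k'}>\epsilon$, and \eqref{eq:radial} gives $\ip{Ax_k,x_k-x^\star}\ge\tau_k\epsilon^2/r$.
By \eqref{eq:coco},
\begin{align*}
\norm{T(x_k)-x^\star}^2\le\tau_k^2-\ip{Ax_k,x_k-x^\star}\le\tau_k^2-\tau_k\epsilon^2/r.
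\end{align*}
Hence $\norm{T(x_k)-x^\star}\le\tau_k-\epsilon^2/(2r)$, and \eqref{eq:b2} gives $\tau_{k+1}\le\tau_k$.

Thus $\tau_{k+1}\le\max\{\tau_k,r+r_0\}$ for all large $k$, and $\{x_k\}$ is bounded.
From now on, we assume only that $M:=\sup_k\norm{x_k-x^\star}<\infty$.

\emph{Proof of (i).}
First consider an unperturbed orbit
\begin{align*}
p_j:=w_j-\gamma_jAw_j,\qquad w_{j+1}:=P_D(p_j),
\end{align*}
with $\gamma_j\in[b,1]$ and $\norm{w_0-x^\star}\le M$.
By \eqref{eq:coco} and the firm nonexpansivity of $P_D$,
\begin{align*}
\norm{w_{j+1}-x^\star}^2&\le\norm{w_j-x^\star}^2-\norm{w_j-p_j}^2-\norm{p_j-w_{j+1}}^2\\
&\le\norm{w_j-x^\star}^2-\tfrac12\norm{w_{j+1}-w_j}^2.
\end{align*}
So $q_j:=\norm{w_{j+1}-w_j}/\gamma_j$ satisfies $\sum_jq_j^2\le2M^2/b^2$.

The vector $\nu_{j+1}:=(p_j-w_{j+1})/\gamma_j$ is normal to $D$ at $w_{j+1}$.
Put $h_{j+1}:=Aw_{j+1}+\nu_{j+1}$.
Since $\gamma_jh_{j+1}=(\Id-\gamma_jA)w_j-(\Id-\gamma_jA)w_{j+1}$, we have $\norm{h_{j+1}}\le q_j$.
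Since $w_{j+1}=P_D(w_{j+1}+\gamma_{j+1}\nu_{j+1})$, we also have $q_{j+1}\le\norm{h_{j+1}}$.
Therefore $\{q_j\}$ is nonincreasing, and for $n\ge1$,
\begin{align*}
\norm{Aw_n}^2\le\ip{Aw_n,w_n-x^\star}\le\ip{h_n,w_n-x^\star}\le Mq_{n-1}\le\frac{M^2}{b}\sqrt{\frac2n}.
\end{align*}

Fix $n$, and for $k>n$ take $w_0=x_{k-n}$ and $\gamma_j=\beta_{k-n+j}$.
Each mapping $P_D(\Id-\beta_iA)$ is nonexpansive and sends $x_i$ to within $v_i$ of $x_{i+1}$.
Hence $\norm{x_k-w_n}\le\sum_{i=k-n}^{k-1}v_i$, which tends to zero as $k\to\infty$.
It follows that $\limsup_k\norm{Ax_k}^2\le(M^2/b)\sqrt{2/n}$.
Since $n$ is arbitrary, $Ax_k\to0$.

Next, let $\lambda>f_\star$ and $C:=\lev_{<\lambda}f$, and choose $r>0$ with $x^\star+r\Ball\subset C$.
If $x_k\notin C$ and $v_k\le r$, then Proposition~\ref{prop:ball} and \eqref{eq:b1} give
\begin{align*}
\norm{x_{k+1}-x^\star}^2\le\norm{x_k-x^\star}^2-brv_k.
\end{align*}
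Because $\sum v_k=\infty$, we must have $x_k\in C$ infinitely often.
As $\lambda>f_\star$ is arbitrary, $\{x_k\}$ has a minimizing subsequence.
Proposition~\ref{prop:weak} now gives the remaining assertions of (i).

\emph{Proof of (ii).}
Keep $\lambda$, $C$, and $r$ as above.
By (i) and bounded regularity, $\delta_i:=\dist(x_i,F)\to0$.
Put $\bar v_i:=\sup_{j\ge i}v_j$.
For large $k$, let $i=i(k)$ be the last index not exceeding $k$ with $x_i\in C$.
Then $i(k)\to\infty$, so $\theta:=(\delta_i+\bar v_i)/r\le1$ for large $k$.
Define
\begin{align*}
u:=(1-\theta)P_F(x_i)+\theta x^\star\in F.
\end{align*}
The convex set $C$ contains $(1-\theta)x_i+\theta(x^\star+r\Ball)$.
This is a ball of radius $\delta_i+\bar v_i$ whose center is within $\delta_i$ of $u$.
Therefore $u+\bar v_i\Ball\subset C$.

For $i<j\le k$ we have $x_j\notin C$, so Proposition~\ref{prop:ball} gives $\ip{g_j,x_j-u}\ge\bar v_i$.
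By \eqref{eq:b1}, $\norm{x_{j+1}-u}\le\norm{x_j-u}$ for these $j$.
Using \eqref{eq:b2} for step $i$, we conclude that
\begin{align*}
\dist(x_k,F\cap C)\le\norm{x_k-u}\le\norm{x_i-u}+\bar v_i\le\Bigl(1+\frac Mr\Bigr)(\delta_i+\bar v_i)\to0.
\end{align*}
Every weak cluster point therefore lies in the closed convex set $\{x\in F:f(x)\le\lambda\}$ for each $\lambda>f_\star$, and hence in $X^\star$.

\emph{Proof of (iii).}
In finite dimension, (ii) applies and $\{x_k\}$ is relatively compact.
All its cluster points lie in $X^\star$, which gives both limits.
\end{proof}

\section{Efficiency}
Under a H\"older condition of degree $\beta$, the rate given in \cite{hi} for $v_k=c/k$ is $\mathcal O((\log k)^{-\beta})$.
It concerns the best value found and carries no feasibility bound at that point.
Algorithm~\ref{alg:main} gives polynomial bounds for both quantities at the same point.

\begin{prop}
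Suppose that $\omega(r)=\mathcal O(r^\beta)$ as $r\downarrow0$.
Let $\theta\in(0,1/2]$, $\kappa\in(0,\beta]$, and $R\ge R_\star$.
Run Algorithm~\ref{alg:main} with
\begin{align*}
v_k=2^{-k},\qquad R_k=R,\qquad\eta_k=v_k^\kappa,\qquad m_k=\lceil2^{(1/\theta-2)k}\rceil,
\end{align*}
and let $N_k$ be the total number of evaluations of $T$ up to the output $z_k$.
Then
\begin{gather*}
f(z_k)-f_\star\le\mathcal O(N_k^{-\kappa\theta}),\qquad
\norm{z_k-T(z_k)}=\mathcal O(N_k^{-(1-\theta)}),\\
\dist(z_k,D)=\mathcal O(N_k^{-\theta}).
\end{gather*}
If, in addition, $f\ge f_\star-c\rho^\gamma$ on $x_0+(R+1)\Ball$ for some $c,\gamma>0$ and $\kappa<\min\{\beta,\gamma\}$, then $z_k\to x^\dagger$ in norm.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:sweep}, $N_k\le\sum_{j\le k}m_j(4^jR^2+1)=\mathcal O(2^{k/\theta})$.
Hence $v_k=\mathcal O(N_k^{-\theta})$ and $v_k/m_k\le v_k^{1/\theta-1}=\mathcal O(N_k^{-(1-\theta)})$.
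The three rates follow from Theorem~\ref{thm:constant}.
Under the additional hypothesis, \eqref{eq:key} gives
\begin{align*}
\norm{z_k-x_0}\le R_\star+2v_k+\mathcal O(v_k^{\beta-\kappa}+v_k^{\gamma-\kappa}).
\end{align*}
The sequence $\{z_k\}$ is minimizing, so the argument following \eqref{eq:radius} applies.
\end{proof}
For $\kappa=\beta=1$, these exponents equal those obtained in \cite{bch} for convex objectives under a summability condition.
That work allows more general monotone operators and bounds the objective error on both sides.
The upper bounds above require neither convexity nor that condition.
\end{document}
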